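# NONCONVEX FAMILIES WITH ADDITIVE BICONJUGATES: A CLASSIFICATION UNDER PERMUTATIONS, SEPARABLE SUMS, AND A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several rules of convex duality remain valid for nonconvex functions satisfying $(f+g)^{**}=f^{**}+g^{**}$. We classify the families in which this identity holds for every pair. The functions are proper, lower semicontinuous, affinely minorized, and depend on finitely many real variables. The family is assumed to be closed under permutations of the variables and separable sums, and to satisfy a growth condition. No discreteness, polyhedrality, or closure under addition is assumed. Every such family lies in a maximal one, described by a closed set $Z\subset\mathbb R$ whose gaps are oriented and have one of three types: submodular, matroidal, or delta-matroidal. The choice $Z=\mathbb R$ gives the convex functions, and $Z=\mathbb Z$ yields both the L♮-convex and the M♮-convex functions of discrete convex analysis. Under the same assumptions, this determines the families that obey the asymptotic Farkas lemma for sums.

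**Key words.** biconjugate, nonconvex Fenchel duality, Farkas-type lemmas, discrete convex analysis, delta-matroids

**AMS subject classifications.** Primary, 49N15, 90C26; Secondary, 90C46, 90C27, 52B40

## 1. Introduction.

Dinh, López, and Volle [7] showed that convexity can be replaced, in several duality results, by a condition on second conjugates. For a sum of two functions their condition reads

$$(*)\qquad (f+g)^{**}=f^{**}+g^{**}.$$

It characterizes the validity of an asymptotic Farkas lemma [7, Theorem 1], and it implies the subdifferential formula of Hiriart-Urruty and Phelps [13], [7, Proposition 4]. Their examples show that nonconvex functions can satisfy it. This raises the question of which classes of functions can take the place of the convex ones.

A single pair may satisfy $(*)$ for no structural reason: take $g=f$. Convex functions are useful because $(*)$ holds for all pairs, and because the class survives the elementary steps of model building. We retain two such steps: renaming variables, and forming the sum $f(x)+g(y)$ in independent variables. A family closed under these operations, in which every pair satisfies $(*)$, will be called a *Fenchel family*.

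Theorem 1 classifies the Fenchel families of proper, lower semicontinuous (lsc), affinely minorized functions on the spaces $\mathbb R^n$, under a growth condition. One supercoercive member of one variable, with domain unbounded in both directions, is enough for that condition. For each such family there is a closed set $Z\subset\mathbb R$ such that every member agrees with its biconjugate on $Z^n$. Across the gaps of $Z$, variables can interact in only three ways. Two are the local forms of Murota's L♮-convexity and M♮-convexity [18]. The third is governed by delta-matroids and requires agreement with the biconjugate at certain midpoints too. We list the maximal families and determine when two of them coincide.

Theorem 2 treats two possibly different families on the integer lattice, closed also under integer translations and containing the indicator of $\{0,1\}$. The identity $(*)$ holds between them in exactly three cases, which are the settings of the discrete Fenchel theorems of [18] and [19]. Corollary 1 translates Theorem 1 into statements on the Farkas lemma, duality gaps, and subdifferentials. Corollary 2 shows that a differentiable member of a classified family cannot couple its variables across a gap.

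For individual pairs, $(*)$ and related identities have been studied through common convex decompositions [21], [22] and through approximate subdifferentials [5]. The closest structural results known to us start from a discrete set given in advance. Danilov and Koshevoy [6] relate classes of integer polyhedra closed under sums or intersections to unimodularity; see also [1]. Kolmogorov [15] identifies totally half-integral relaxations with bisubmodular functions. Kolmogorov, Thapper, and Živný [16] characterize, on finite domains, the exactness of a linear relaxation for arbitrarily long sums. Here the set $Z$ is part of the conclusion, and it may be a Cantor set or contain intervals. Moreover, only sums of two members are tested. This matters because M♮-convex functions are not closed under addition.

The local structures that appear are known. The first two go back to Edmonds [8], Lovász [17], and Murota [18]. For the third see [3], [4], [11], and for discrete convexity over root systems see [14]. Our proof of sufficiency adapts the classical counting arguments for matroid intersection [8] and fractional matchings [2]. The contribution of this paper is the converse: under the stated assumptions, $(*)$ forces these structures. To our knowledge this is new.

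## 2. Notation and preliminary results.

Let $\mathcal A_n$ be the set of proper lsc functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that have an affine minorant, and let $\Gamma(\mathbb R^n)$ be the set of its convex members. For $f\in\mathcal A_n$ one has $\operatorname{epi}f^{**}=\overline{\operatorname{co}}\operatorname{epi}f$. We call $x$ a *contact point* of $f$ if $f(x)=f^{**}(x)<+\infty$. The function $f$ is *supercoercive* if $f(x)/|x|\to+\infty$ as $|x|\to\infty$, and then $f^{**}$ is supercoercive too.

We write $i_A$ for the indicator function of $A$, $e_i$ for the unit vectors, and $\mathbf 1_J=\sum_{i\in J}e_i$. The *separable sum* is $(f\oplus g)(x,y)=f(x)+g(y)$. It satisfies $(f\oplus g)^{**}=f^{**}\oplus g^{**}$.

Let $h\in\Gamma(\mathbb R^n)$ and $x\in\operatorname{dom}h$. The *cell* of $h$ at $x$ is the projection onto $\mathbb R^n$ of the smallest face of $\operatorname{epi}h$ containing $(x,h(x))$. It is a closed convex set on which $h$ is affine. It has $x$ in its relative interior, and its nonempty faces are cells.

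The direction space $T_h(x)$ of this cell consists of the vectors $d$ such that $h$ is finite and affine on $[x-\varepsilon d,x+\varepsilon d]$ for some $\varepsilon>0$. Hence

$$T_{h+k}(x)=T_h(x)\cap T_k(x),\qquad T_{h\oplus k}(x,y)=T_h(x)\times T_k(y),\tag{2.1}$$

$$T_h(x+d)=T_h(x)\quad\text{for all small }d\in T_h(x).\tag{2.2}$$

If $h$ is supercoercive, in particular if its domain is bounded, its cells are compact. Then $x$ is a convex combination of points $y$ of its cell with $T_h(y)=\{0\}$.

**Lemma 1.** *Let $f,g\in\mathcal A_n$ satisfy $(*)$, and let $x\in\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$. If $T_{f^{**}}(x)\cap T_{g^{**}}(x)=\{0\}$, then $x$ is a contact point of $f$ and of $g$.*

*Proof.* Let $A=\operatorname{epi}(f+g)$, a closed set. By $(*)$ and (2.1), the point $(x,f^{**}(x)+g^{**}(x))$ is extreme in $K=\overline{\operatorname{co}}A$. It suffices to show that it lies in $A$.

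Extreme points of $K$ are limits of exposed points [20, Theorem 18.6], so consider an exposed point $q$. Some linear function has $q$ as its only minimizer on $K$. Its sublevel sets in $K$ are therefore compact. Its infimum on $A$ equals its infimum on $K$ and is attained, whence $q\in A$. ∎

**Lemma 2.** *Let $C$ be a polytope with vertices in $\{0,1\}^N$ that meets $(0,1)^N$, and let $J\subset N$. Suppose that no edge direction of $C$ has both a positive and a negative entry in $J$. Then $C$ has a vertex equal to $0$ on $J$ and a vertex equal to $1$ on $J$.*

*Proof.* Let $u$ be a vertex minimizing $\sum_{i\in J}x_i$. Every edge direction leaving $u$ is nonnegative on $J$, so $u$ minimizes each $x_i$ with $i\in J$. These minima are $0$ because $C$ meets $(0,1)^N$. The second vertex is obtained by maximizing. ∎

A nonempty family $\mathcal F\subset\bigcup_{n\ge1}\mathcal A_n$ is *stable* if it is closed under permutations of the variables and under $\oplus$. It is a *Fenchel family* if it is stable and $(*)$ holds for any two members with the same number of variables. Our growth condition is the following.

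**(G)** *Either all members of $\mathcal F$ are supercoercive, or $\mathcal F$ contains a supercoercive function of one variable whose domain is unbounded above and below.*

We now describe the families that will form the classification. Let $Z\subset\mathbb R$ be closed and unbounded in both directions. A *gap* of $Z$ is a connected component of $\mathbb R\setminus Z$. A *grid* $\mathcal Z$ consists of such a set $Z$ together with a *type* L, M, or B and an *orientation* for each gap.

A *box* is a product $Q=Q_1\times\dots\times Q_n$ in which each factor is a point of $Z$ or the closure of a gap. The boxes cover $\mathbb R^n$. Let $N$ be the set of indices of the nondegenerate factors of $Q$. Using the orientations, we identify $Q$ affinely with $[0,1]^N$, and we always write directions in these normalized coordinates. The types give a partition $N=N_L\cup N_M\cup N_B$. We denote by $f_Q$ the function equal to $f$ at the corners of $Q$ and to $+\infty$ elsewhere.

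Let $\mathcal F(\mathcal Z)$ be the set of all $f\in\bigcup_n\mathcal A_n$ that satisfy the following three conditions on every box $Q$.

**(F1)** $f^{**}+i_Q=(f_Q)^{**}$.

Both sides may be identically $+\infty$. The cells of $(f_Q)^{**}$ are polytopes whose vertices are corners of $Q$. The one-dimensional cells are called the *edges* of $f$.

**(F2)** Up to sign, the direction of each edge is one of the following:

- (L) $\mathbf 1_J$ with $J\subset N_L$;
- (M) $e_i$ or $e_i-e_j$ with $i,j\in N_M$;
- (B) $e_i$, $e_i-e_j$, or $e_i+e_j$ with $i,j\in N_B$.

A *diagonal cube* is a cell of $(f_Q)^{**}$ which, apart from constant coordinates, is a product of diagonals of the squares $[0,1]^{\{i,j\}}$ over one or more disjoint pairs $\{i,j\}\subset N_B$.

**(F3)** The center of each diagonal cube is a contact point of $f$.

For one-point boxes, (F1) says that $f=f^{**}$ on $Z^n$. In particular, $Z=\mathbb R$ gives the family $\bigcup_n\Gamma(\mathbb R^n)$.

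## 3. Fenchel families of not necessarily convex functions.

**Theorem 1.** (a) *For every grid $\mathcal Z$, the set $\mathcal F(\mathcal Z)$ is a Fenchel family satisfying* (G).

(b) *Every Fenchel family satisfying* (G) *is contained in $\mathcal F(\mathcal Z)$ for some grid $\mathcal Z$.*

(c) *Each $\mathcal F(\mathcal Z)$ is maximal among all Fenchel families. Two grids give the same family if and only if they have the same set $Z$ and the same types, and their orientations differ only by some combination of reversing all L-gaps, reversing all M-gaps, and reversing any set of B-gaps.*

*Proof of* (a). The cells of a separable sum are products of cells. It follows that (F1)–(F3) are preserved by $\oplus$, and they are clearly preserved by permutations. The family contains $t\mapsto t^2+i_Z(t)$, whose biconjugate is obtained by linear interpolation across the gaps. Thus it is stable and satisfies (G).

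Let $f,g\in\mathcal F(\mathcal Z)$ have $n$ variables. The inequality $\ge$ in $(*)$ always holds. For the other inequality, take a point of $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$ and a box $\bar Q$ containing it. The function $h=f^{**}+g^{**}+i_{\bar Q}$ has compact cells. It therefore suffices to prove that every $x\in\operatorname{dom}h$ with $T_h(x)=\{0\}$ is a contact point of both $f$ and $g$.

Let $Q$ be the smallest box containing such a point $x$. If $Q=\{x\}$, apply (F1). Otherwise $x\in(0,1)^N$ with $N\neq\emptyset$. Let $C,C'$ be the cells of $(f_Q)^{**},(g_Q)^{**}$ at $x$, and let $T,T'$ be their direction spaces. Since $T_{i_Q}(x)=T_{i_{\bar Q}}(x)$, we obtain from (F1) and (2.1) that

$$T\cap T'=\{0\}.\tag{3.1}$$

The space $T$ is spanned by edge directions, each supported in a single type. Hence it is invariant under the coordinate projection onto $N_L$. Lemma 2 with $J=N_L$ then gives $\mathbf 1_{N_L}\in T$. Likewise $\mathbf 1_{N_L}\in T'$, so $N_L=\emptyset$.

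By (F2), the space $T^\perp$ is now defined by equations $w_i=0$ and $w_i=\pm w_j$, where $i,j$ have the same type and only the sign $+$ occurs in type M. It therefore has a basis of vectors with entries in $\{0,\pm1\}$ and disjoint supports. Each support lies in one type, and the basis vectors of type M can be taken nonnegative.

For each basis vector $w$, the number $\langle w,x\rangle$ is an integer, since it equals the value of $w$ at a vertex of $C$. No coordinate of $x$ is an integer, so each support has at least two elements. Thus $\dim T^\perp\le|N|/2$, and similarly $\dim T'^\perp\le|N|/2$.

By (3.1), $T^\perp+T'^\perp=\mathbb R^N$. Consequently this sum is direct, and the supports of each of the two bases partition $N$ into pairs. In particular $\mathbf 1_{N_M}\in T^\perp\cap T'^\perp$, so $N_M=\emptyset$.

On each pair, integrality gives $x_i=x_j$ or $x_i+x_j=1$, according to the signs in $w$. The center of $Q$ satisfies the same equations, so (3.1) yields $x=\frac12\mathbf 1_N$. The cell $C$ lies in the corresponding product $D$ of diagonals. Its vertices are vertices of $D$, it contains the center of $D$, and each of its edges is parallel to one factor of $D$. Applying Lemma 2 to the cube $D$, with every choice of orientations of its factors, gives $C=D$. So $x$ is a contact point of $f$ by (F3). The same argument applies to $g$. ∎

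For (b), fix a Fenchel family $\mathcal F$ satisfying (G). We shall obtain $Z$ from the values that members of $\mathcal F$ can force upon a variable.

A *configuration* consists of:

- a finite set of variables $V=V_1\cup V_2$;
- functions $f_1,f_2\in\mathcal F$, with variables indexed by $V_1,V_2$;
- a point $x\in\mathbb R^V$ with $x_{V_k}\in\operatorname{dom}f_k^{**}$ for $k=1,2$.

We allow $V_k=\emptyset$, in which case $f_k$ is omitted. A variable is *free* if it belongs to exactly one of the *sides* $V_1,V_2$. A *motion* is a vector $d\in\mathbb R^V$ with $d_{V_k}\in T_{f_k^{**}}(x_{V_k})$ for $k=1,2$. The configuration is *rigid* if its only motion is $0$. It is *in contact* if $x_{V_k}$ is a contact point of $f_k$ for $k=1,2$.

Since $\mathcal F$ is stable, we may exchange the two sides and form disjoint unions of configurations. We may also *glue* a free variable of one side to a free variable of the other side having the same value, that is, identify the two.

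**Lemma 3.** *A rigid configuration is in contact.*

*Proof.* Take a second copy with its sides exchanged, and glue each free variable to its copy. The result is rigid and has no free variable, so it is in contact by Lemma 1. A contact point of a separable sum restricts to a contact point of each summand. ∎

Let $Z_0$ be the set of values of free variables in rigid configurations. If $f\in\mathcal F$ and $T_{f^{**}}(y)=\{0\}$, then $f$ and $y$ alone form a rigid configuration, so all coordinates of $y$ lie in $Z_0$. Hence $\operatorname{dom}f^{**}\subset(\operatorname{co}Z_0)^n$ for every supercoercive member $f$. By (G), this inclusion holds for all members. Set

$$Z:=\overline{Z_0}\cup\big(\mathbb Z\setminus\overline{\operatorname{co}}\,Z_0\big).$$

This set is closed and unbounded in both directions. The added integers are never values of variables in a configuration.

**Lemma 4.** *In a configuration, let $S$ be the set of free variables whose values lie in $Z$. Suppose that $0$ is the only motion vanishing on $S$. Then the configuration is in contact, and every free variable belongs to $S$.*

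*Proof.* Let $T$ be the space of motions. Since $d\mapsto d_S$ is injective on $T$, there is $S'\subset S$ such that $d\mapsto d_{S'}$ is a bijection from $T$ onto $\mathbb R^{S'}$. The values $x_v$, $v\in S'$, lie in $\overline{Z_0}$. We can therefore choose $d^r\in T$ with $d^r\to0$ such that $x^r=x+d^r$ takes values in $Z_0$ on $S'$. By (2.2), for large $r$ the point $x^r$ defines a configuration with the same space of motions.

For each $v\in S'$, take a rigid configuration with a free variable of value $x^r_v$. Glue that variable to $v$, first exchanging its sides if necessary. A motion of the result vanishes on every attached part. It thus vanishes on $S'$, and so everywhere. The result is therefore rigid.

By Lemma 3, $x^r$ is in contact. The original free variables outside $S'$ are still free, so their values at $x^r$ lie in $Z_0$. Letting $r\to\infty$, we see that all free variables have values in $Z$ at $x$. Finally, $f_k$ is lsc and $f_k^{**}$ is affine on its cell at $x_{V_k}$, whence

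$$f_k(x_{V_k})\le\liminf_r f_k(x^r_{V_k})=\lim_r f_k^{**}(x^r_{V_k})=f_k^{**}(x_{V_k}).\qquad∎$$

*Proof of Theorem 1*(b). *Step 1: condition* (F1). Let $f\in\mathcal F$, let $Q$ be a box, and put $h=f^{**}+i_Q$. Clearly $h\le(f_Q)^{**}$. For $y\in\operatorname{dom}h$, (2.1) gives

$$T_h(y)=\{d\in T_{f^{**}}(y):\ d_i=0\text{ whenever }y_i\in Z\}.\tag{3.2}$$

If this space is $\{0\}$, then Lemma 4, applied to $f$ and $y$ alone, shows that $y$ is a corner of $Q$ and a contact point. Every cell of $h$ is the convex hull of such points. Hence $(f_Q)^{**}\le h$, which proves (F1).

*Step 2: a signed graph.* Orient the gaps arbitrarily for the moment. Consider an edge of a member of $\mathcal F$, with direction $a\in\{0,\pm1\}^N$. For any two distinct indices $i,j$ in the support of $a$, join the gaps of the coordinates $i$ and $j$ by a *link* of sign $a_ia_j$. This defines a graph on the set of gaps, in which loops and multiple links may occur. The sign of a walk is the product of the signs of its links.

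A walk of length $\ell\ge1$ gives a configuration as follows. For each step, take a new copy of the function that produced the link, at the midpoint of the relevant edge. The two indices of the link serve as an entry variable and an exit variable. Put the copies alternately on the two sides, and glue the exit of each copy to the entry of the next. These two variables have the same value, namely the midpoint of their common gap.

All variables with values in $Z$ remain free. Let $d$ be a motion vanishing on them. By (3.2), its restriction to each copy is a multiple of the direction of the edge. Thus $d$ is determined by its value at the first entry, and

$$d_{\text{last exit}}=(\text{sign of the walk})\,d_{\text{first entry}}.\tag{3.3}$$

Call a component of the graph *frustrated* if it contains a negative closed walk of even length.

*Step 3: frustrated components.* Give type B to all gaps in these components. Every link in such a component is the first step of a negative closed walk of even length. Indeed, traverse the link, continue to the given negative closed walk, go around it, and return by the same route.

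Form the configuration of this walk. Since the length is even, the last exit and the first entry lie on opposite sides, and we glue them. By (3.3), Lemma 4 applies, so all free variables have values in $Z$. A third index in the support of the first edge would be a free variable with its value inside a gap. Hence that support has exactly two elements. It follows that all edges in frustrated components have the form (B).

*Step 4: the other components.* In a component that is not frustrated, all even closed walks are positive. Any two odd closed walks have the same sign, since they can be joined by a path traversed twice. So there is $\delta\in\{\pm1\}$ such that every closed walk of length $\ell$ has sign $\delta^\ell$.

We now use Harary's switching argument [12]. After all signs are multiplied by $\delta$, every closed walk is positive. Fix one gap, and reverse the orientation of the gaps reached from it by negative walks in this modified graph. With the new orientations, every original link of the component has sign $\delta$.

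If $\delta=1$, give these gaps type L. The nonzero entries of each edge direction are then equal, as required in (L). If $\delta=-1$, give them type M. The nonzero entries are then pairwise opposite, so there are at most two, as required in (M). The gaps in the support of an edge always lie in one component, so (F2) is proved.

*Step 5: condition* (F3). Let $x$ be the center of a diagonal cube of $f\in\mathcal F$. Each of its pairs $\{i,j\}$ supports an edge of $f$, and hence gives a link, of some sign $\sigma$, in a frustrated component. By (3.2), a vector $d\in T_{f^{**}}(x)$ that vanishes at the coordinates lying in $Z$ satisfies $d_j=\sigma d_i$.

Deleting the first step of the closed walk in Step 3 leaves a walk of odd length and sign $-\sigma$, from the gap of $j$ to the gap of $i$. Put $f$ and $x$ on the first side. For each pair, take the configuration of this odd walk, with its first and last copies on the second side, and glue its ends to $j$ and $i$.

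Consider a motion that vanishes on the free variables with values in $Z$. For each pair it satisfies $d_j=\sigma d_i$ and $d_i=-\sigma d_j$, so it is zero. By Lemma 4, $x$ is a contact point of $f$. ∎

*Proof of Theorem 1*(c). The listed changes of orientation do not affect (F1)–(F3). Conversely, suppose that $\mathcal F(\mathcal Z)\subset\mathcal F(\mathcal Z')$.

The first family contains $i_{\{z\}}$ for $z\in Z$, and $i_{\{a,b\}}$ for each gap $(a,b)$. By (F1) for $\mathcal Z'$, we get $z\in Z'$ and $(a,b)\cap Z'=\emptyset$. Thus $Z=Z'$.

The first family also contains the indicator of any two opposite corners of a box whose difference is allowed by (F2), with the midpoint added when (F3) requires it. These functions identify the type of a gap $(a,b)$.

- For type L, use $\{(a,a,a),(b,b,b)\}$. Its direction excludes M and B.
- For type M, use $\{(a,b),(b,a)\}$. Its direction excludes L, and the missing midpoint excludes B.
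- For type B, use each of the two diagonals of $[a,b]^2$, with its midpoint. One excludes L and the other excludes M.

Hence the types agree. The direction $e_1+e_2$ on two L-gaps fixes their relative orientation, and the direction $e_1-e_2$ does the same for two M-gaps. So the grids differ only as stated, and the two families are equal.

Finally, a Fenchel family containing $\mathcal F(\mathcal Z)$ contains $t^2+i_Z(t)$ and therefore satisfies (G). By (b) it lies in some $\mathcal F(\mathcal Z')$, which equals $\mathcal F(\mathcal Z)$ by what we have just shown. ∎

*Remark 1.* Neither closure assumption can be omitted from (b). The function $f(x,y)=(x^2+y^2-1)^2$ satisfies $T_{f^{**}}=\{0\}$ outside the closed unit disk. Thus (F1) would force $Z=\mathbb R$, and since $f$ is not convex, it lies in no $\mathcal F(\mathcal Z)$. Yet $(*)$ holds in $\{f\}$, which is closed under permutations, and in $\{f,f\oplus f,\dots\}$, which is closed under $\oplus$.

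Nor can (G) be omitted. The bounded nonnegative continuous functions with $f(t,\dots,t)\to0$ as $t\to+\infty$ form a Fenchel family, all biconjugates being zero. It contains $\exp(-t^2)$, which has no contact point. This function also appears in an example of [7].

*Remark 2.* Suppose that a family satisfies all assumptions of (b) except lower semicontinuity. The lsc hulls obey $\overline{f\oplus g}=\bar f\oplus\bar g$ and

$$f^{**}+g^{**}\le(\bar f+\bar g)^{**}\le(f+g)^{**}.$$

They therefore form a Fenchel family satisfying (G), and they lie in one $\mathcal F(\mathcal Z)$.

*Example 1.* Each type contains finite continuous nonconvex functions. In the three cases below, all gaps have the indicated type and are oriented increasingly. Put $s(t)=\sin^2\pi t$.

- Type L, with $Z$ arbitrary: $|x-y|+\operatorname{dist}(x,Z)+\operatorname{dist}(y,Z)$.
- Type M, with $Z=\mathbb Z$: $|x+y+z|+s(x)+s(y)+s(z)$.
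- Type B, with $Z=\mathbb Z$: both $|x-y|+s(2x)+s(2y)$ and $|x+y-1|+s(2x)+s(2y)$.

In each case the first term agrees with the function on $Z^n$ and is, on every box, the convex envelope of its corner values. It is therefore the biconjugate, and (F1)–(F3) can be read off. If $s(2\,\cdot)$ is replaced by $s$ in the last two functions, (F3) is lost, and $(*)$ fails for that pair at $(\frac12,\frac12)$.

## 4. Relation to discrete convex analysis.

Let $f\in\mathcal A_n$ have its domain in $\mathbb Z^n$. We recall the following notions from [18].

The function $f$ is *integrally convex* [9] if the convex envelopes of its values on the unit cubes fit together to a convex function. This is (F1) for $Z=\mathbb Z$. It is *separable convex* if it is a separable sum of integrally convex functions of one variable. It is *L♮-convex* if

$$f(x)+f(y)\ge f\big(\lfloor\tfrac{x+y}2\rfloor\big)+f\big(\lceil\tfrac{x+y}2\rceil\big)\qquad\forall x,y\in\mathbb Z^n.\tag{4.1}$$

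On a unit cube, (4.1) is submodularity. Finally, $f$ is *M♮-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$,

$$f(x)+f(y)\ge f(x-e_i+e)+f(y+e_i-e)$$

for $e=0$ or for some $e=e_j$ with $x_j<y_j$.

We use four published facts.

**(D1)** L♮-convex functions and M♮-convex functions are integrally convex [18, Chapters 6 and 7].

**(D2)** A function with bounded domain is M♮-convex if and only if, after adding any linear function, its minimizers are the integer points of an integral polytope with all edges parallel to vectors $e_i$ or $e_i-e_j$ [18, Chapter 6], [10, Section 17].

**(D3)** A function that is both L♮-convex and M♮-convex is separable convex [18, Chapter 8].

**(D4)** A nonempty subset of $\{0,1\}^N$ is a delta-matroid if and only if all edges of its convex hull are parallel to vectors $e_i$ or $e_i\pm e_j$ [3].

The next result explains the three types. It also shows that variables of different types do not interact within a box.

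**Proposition 1.** *Let $Q$ be a box with $f_Q$ proper. Then* (F2) *holds on $Q$ if and only if*

$$f_Q=\varphi_L\oplus\varphi_M\oplus\varphi_B$$

*along the partition $N=N_L\cup N_M\cup N_B$, where $\varphi_L$ is submodular, $\varphi_M$ is M♮-convex, and the minimizers of every linear perturbation of $\varphi_B$ form a delta-matroid.*

*Proof.* Assume (F2). The function $p=(f_Q)^*$ is finite and piecewise affine. When two of its regions of linearity share a facet, their gradients are the endpoints of an edge of $f$, and that edge is orthogonal to the facet.

Let $J$ be one of $N_L,N_M,N_B$, and let $w$ be supported in $J$. For almost every $y$, the segment $[y,y+w]$ changes regions only by crossing relative interiors of facets that are not parallel to $w$. By (F2), the corresponding edges are supported in $J$. Hence $\nabla p(y+w)-\nabla p(y)$ is supported in $J$ for almost every $y$, and $p(y+w)-p(y)$ depends only on $y_J$. So $p$ is a separable sum along the partition. The same is then true of $p^*$, and of its restriction $f_Q$ to the corners.

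The edges of a separable sum come from the edges of its summands, so it remains to treat each type separately. For M and B use (D2) and (D4).

Suppose that all edges of $\varphi_L$ have the form (L), and let $u,v\in\operatorname{dom}\varphi_L$. By Lemma 2, applied in the smallest face of the cube containing $u$ and $v$, the cell at $(u+v)/2$ contains $u\wedge v$ and $u\vee v$. Hence

$$\varphi_L(u\wedge v)+\varphi_L(u\vee v)=2\varphi_L^{**}\big(\tfrac{u+v}2\big)\le\varphi_L(u)+\varphi_L(v).$$

Conversely, if $\varphi_L$ is submodular and $[u,v]$ is an edge, then $u\wedge v$ and $u\vee v$ lie on that edge. So $u$ and $v$ are comparable. ∎

On the lattice we can also let $f$ and $g$ range over different families. No growth condition is needed here.

**Theorem 2.** *Let $\mathcal F$ and $\mathcal G$ be stable families whose members have their domains in the lattices $\mathbb Z^n$. Assume that each is closed under integer translations and contains $i_{\{0,1\}}$. Then $(*)$ holds for all $f\in\mathcal F$ and $g\in\mathcal G$ with the same number of variables if and only if one of the following is true.*

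(a) *All members of both families are L♮-convex.*

(b) *All members of both families are M♮-convex.*

(c) *One family consists of separable convex functions, and the other of integrally convex functions.*

*Proof.* Let $\mathcal Z_L$ and $\mathcal Z_M$ be the grids on $\mathbb Z$ whose gaps are oriented increasingly and all have type L, respectively M. We first identify their members with domain in the lattice.

An L♮-convex function belongs to $\mathcal F(\mathcal Z_L)$ by (D1) and Proposition 1. Conversely, let $f\in\mathcal F(\mathcal Z_L)$, let $x,y\in\operatorname{dom}f$, and put $m=(x+y)/2$. Lemma 2, applied in the smallest box containing $m$, gives

$$f(\lfloor m\rfloor)+f(\lceil m\rceil)=2f^{**}(m)\le f(x)+f(y).$$

An M♮-convex function belongs to $\mathcal F(\mathcal Z_M)$ by (D1) and Proposition 1. Conversely, let $f\in\mathcal F(\mathcal Z_M)$, and let $R$ be a product of compact intervals with integer ends that meets $\operatorname{dom}f$. The minimizers of a linear perturbation of $f^{**}+i_R$ form a polytope, which is a finite union of cells of the functions $(f_Q)^{**}$. This polytope is integral, its edges have directions (M), and its integer points are contact points. By (D2), $f+i_R$ is M♮-convex. Since $R$ is arbitrary, $f$ satisfies the exchange inequality.

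The sufficiency of (a) and (b) now follows from Theorem 1(a). In case (c), let $g$ be the separable function, let $x\in\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$, and let $Q$ be the smallest box containing $x$. Then $g^{**}$ is affine on $Q$ and agrees with $g$ at the corners. Condition (F1) for $f$ gives $(*)$ at $x$.

For necessity, note that both families contain the indicator of the corner set of every unit cube. Applying $(*)$ with these indicators, and restricting to faces, gives (F1) for all members. If all edges in one family have one-element supports, its members are both L♮-convex and M♮-convex. Then (c) holds by (D3).

Otherwise, take an edge of some $f\in\mathcal F$ and an edge of some $g\in\mathcal G$, with directions $a$ and $b$, and choose two indices in each support. After translations and permutations, both edges lie in standard unit cubes and the chosen indices are $1,2$. Let $x\in\mathbb R^2$ denote these two variables, and let $y\in\mathbb R^p$ and $y'\in\mathbb R^q$ denote the remaining ones. The functions

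$$f(x,y)+i_{\{0,1\}^q}(y')\quad\text{and}\quad g(x,y')+i_{\{0,1\}^p}(y)$$

belong to $\mathcal F$ and $\mathcal G$, respectively. Consider the point given by the midpoints of the two edges. A vector lying in both direction spaces at this point restricts, by (3.2), to a multiple of $a$ and to a multiple of $b$. If $a_1a_2\ne b_1b_2$, it must be zero. Lemma 1 then gives a contact point with $x=(\frac12,\frac12)$, which is impossible.

Hence all links in both families have the same sign. If that sign is positive, all edges have the form (L), and (a) holds. If it is negative, all edges have the form (M), and (b) holds. ∎

The sufficiency of the three cases is known [18], [19]. Those references also prove the existence of integer multipliers for integer-valued data, a question we do not consider.

## 5. The Farkas lemma. Duality and subdifferentials.

The classification determines where the dual descriptions of [7] are available throughout a family. For a single pair with proper sum, the link between $(*)$ and statement (b) below is a case of [7, Theorem 1].

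**Corollary 1.** *Let $\mathcal F$ be a stable family satisfying* (G). *Below, $f$ and $g$ range over all members with the same number $n$ of variables. The following statements are equivalent.*

(a) *$\mathcal F\subset\mathcal F(\mathcal Z)$ for some grid $\mathcal Z$.*

(b) *Whenever $f^{**}+g^{**}$ is proper and $h\in\Gamma(\mathbb R^n)$, the inequality $f+g\ge h$ holds if and only if, for every $x^*\in\operatorname{dom}h^*$, there are sequences $(u_k^*)$ and $(v_k^*)$ with*

$$u_k^*+v_k^*\to x^*,\qquad\limsup_k\big(f^*(u_k^*)+g^*(v_k^*)\big)\le h^*(x^*).$$

*If all members are supercoercive, these statements are also equivalent to the following one.*

(c) *For every $x^*\in\mathbb R^n$,*

$$\inf_x\{f(x)+g(x)-\langle x^*,x\rangle\}=\sup_{u^*}\{-f^*(u^*)-g^*(x^*-u^*)\}.$$

*If, in addition, all the sums $f+g$ are proper, they are also equivalent to the following one.*

(d) *For every $x\in\mathbb R^n$,*

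$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big),$$

*where $\partial$ and $\partial_\varepsilon$ are the subdifferentials of convex analysis.*

*Proof.* By Theorem 1, it suffices to compare each statement with $(*)$. Let

$$\gamma(x^*)=\inf_{u^*}\{f^*(u^*)+g^*(x^*-u^*)\},$$

so that $\gamma$ is convex and $\gamma^*=f^{**}+g^{**}$.

If $\gamma^*\equiv+\infty$, then $(*)$ is automatic. Otherwise $\bar\gamma=\gamma^{**}$, and the dual condition in (b) says that $\bar\gamma\le h^*$, or equivalently $f^{**}+g^{**}\ge h$. Thus (b) says that $f+g$ and $f^{**}+g^{**}$ have the same minorants in $\Gamma(\mathbb R^n)$. This is $(*)$.

If $f$ and $g$ are supercoercive, their conjugates are finite. Then $\gamma$ is either finite everywhere or identically $-\infty$, so $\gamma=\gamma^{**}$. Statement (c) reads $(f+g)^*=\gamma$, which is equivalent to $(*)$ by conjugation.

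The implication from $(*)$ to the formula in (d) is [7, Proposition 4]. Conversely, assume (d). For any $x^*$, the function $f+g-\langle x^*,\cdot\rangle$ attains a finite minimum at some $x$. For every $\varepsilon>0$ there are then $u^*\in\partial_\varepsilon f(x)$ and $v^*\in\partial_\varepsilon g(x)$ with $|u^*+v^*-x^*|<\varepsilon$. They satisfy

$$f^*(u^*)+g^*(v^*)\le\langle u^*+v^*,x\rangle-f(x)-g(x)+2\varepsilon.$$

Letting $\varepsilon\to0$ gives $\bar\gamma\le(f+g)^*$. Conjugation yields the nontrivial inequality in $(*)$. ∎

The functions in Example 1 have kinks. Our last result shows that coupling across a gap requires them.

**Corollary 2.** *Let $f\in\mathcal F(\mathcal Z)$ be finite and differentiable on $\mathbb R^n$, and let $(a,b)$ be a gap. Then there are $c\in\mathbb R$ and a convex function $\psi$ such that*

$$f^{**}(t,y)=ct+\psi(y)\qquad\forall(t,y)\in[a,b]\times\mathbb R^{n-1}.$$

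*The analogous statement holds for each of the other variables.*

*Proof.* The function $f^{**}$ is finite. At a contact point, its only subgradient is the gradient of $f$. By (F1), every $x$ lies in the relative interior of a polytope on which $f^{**}$ is affine and whose vertices are contact points. A subgradient at $x$ is also a subgradient at these vertices, so it is unique. Hence $f^{**}$ is differentiable.

On each box $f^{**}$ is polyhedral by (F1), and therefore affine. In particular it is affine on each segment $[a,b]\times\{y\}$, so its gradient is constant along that segment. It follows that $f^{**}(b,y)-f^{**}(a,y)$ has zero gradient in $y$. Write its constant value as $c(b-a)$, and take $\psi(y)=f^{**}(a,y)-ca$. ∎
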